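\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\N}{\mathbb{N}}

\title{\bf A Telescoping Proof of the Lyapunov Condition for\\
Time-Discounted Incremental Input/Output-to-State Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Kn\"ufer and M\"uller that an
incremental Lyapunov function implies time-discounted incremental
input/output-to-state stability (i-IOSS) for nonlinear discrete-time systems
with non-additive disturbances. One telescoping sum replaces the construction
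and iteration of a contraction and yields closed-form bounds. The lower bound
and the decrease function of the Lyapunov function are assumed to be unbounded
or, more generally, to have sufficiently large range. The original proof uses
such an assumption tacitly, and an example shows that the statement fails
without one. If the decrease function also has a linear lower bound near the
origin, the same argument gives the sum-based i-IOSS estimate.
\end{abstract}

\section{INTRODUCTION}

Incremental input/output-to-state stability (i-IOSS) expresses that two
trajectories with similar inputs and outputs must eventually have similar
states. The notion goes back to~\cite{SW} and is the usual detectability
assumption in moving horizon estimation, see~\cite{AR,RMD}. In its
time-discounted form, each past signal difference is weighted according to its
age. Kn\"ufer and M\"uller~\cite{KM} formulate this property for general
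nonlinear systems on metric spaces. Their main theorem,
\cite[Theorem~1]{KM}, derives it from a Lyapunov inequality.

Their proof extends that of~\cite[Proposition~5]{AR} and is the simplest one
known to us. It uses a construction from~\cite[Theorem~B.15]{RMD} to turn the
decrease function into a monotone contraction, rewrites the Lyapunov inequality
as a max-recursion, and iterates. A second route is provided by~\cite{ART},
where a general i-IOSS Lyapunov function is shown to give rise to one with
exponential decrease. The resulting recursion is linear, which later works such
as~\cite{MKZ} exploit, but the effort then lies in obtaining the new Lyapunov
function. Both routes thus prepare an inequality that can be iterated from the
initial time onward. Some preparation is needed because the one-step bound
$r\mapsto r-\alpha_3(r)$, with $\alpha_3$ the decrease function, need not be
monotone.

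The proof in Section~\ref{sec:detect} needs no such preparation. It looks back
from the current time to the last step at which a signal difference was large
compared with the Lyapunov function. That step alone bounds the Lyapunov
function, so everything before it can be ignored. After it, the Lyapunov
function does not increase, and adding up its decrements produces the discount.
The same section clarifies a hypothesis: \cite[Theorem~1]{KM} is worded for
$\K$-functions, but its proof inverts two of them. We prove the theorem when
these two are unbounded, extend it to bounded ones of sufficient range, and show
that it is false for arbitrary bounded ones. Section~\ref{sec:sum} then obtains
the sum-based estimate of~\cite[Theorem~5]{KM}, under the local linear bound on
$\alpha_3$ assumed there and the range condition on $\alpha_3$, from one
geometric series.

The individual ingredients are classical. Distinguishing steps according to
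whether the input or the decrease dominates is standard for input-to-state
stability~\cite{JW,GK} and also underlies~\cite{AR,KM}. Decomposing a trajectory
at a last exceptional time is familiar from the drift analysis of random
sequences, see, e.g.,~\cite{PR}. Combining monotonicity with a telescoping sum
is the usual way to obtain $1/t$-rates for descent methods, see,
e.g.,~\cite{BT}. Our contribution is to combine them into a direct proof of the
time-discounted estimate. No result from the literature is used in the proofs.

\section{SETUP}

The setting is that of~\cite{KM}. The sets
$\mathbb{X},\mathbb{U},\mathbb{W},\mathbb{V},\mathbb{Y}$ are metric spaces, each
metric is written $|\cdot,\cdot|$, and $\N=\{0,1,\dots\}$. For arbitrary maps
$f:\mathbb{X}\times\mathbb{U}\times\mathbb{W}\to\mathbb{X}$ and
$h:\mathbb{X}\times\mathbb{U}\times\mathbb{V}\to\mathbb{Y}$, we study
\begin{equation}\label{eq:sys}
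  x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t),u(t),v(t)),
\end{equation}
with state $x$, input $u$, process disturbance $w$, measurement noise $v$, and
output $y$. A solution is a tuple of sequences that obeys~\eqref{eq:sys} at
every $t\in\N$. For two solutions $\{x,u,w,v,y\}$ and
$\{\chi,\upsilon,\omega,\nu,\zeta\}$, the pointwise distances are denoted by
\[
  \Delta_x:=|x,\chi|,\quad \Delta_u:=|u,\upsilon|,\quad
  \Delta_w:=|w,\omega|,\quad \Delta_v:=|v,\nu|,\quad \Delta_y:=|y,\zeta|.
\]
Throughout, the index $n$ ranges over the four symbols $w,v,u,y$.

\begin{defn}[Comparison Functions]
The class $\K$ consists of the continuous, strictly increasing maps
$[0,\infty)\to[0,\infty)$ that vanish at zero, and $\K_\infty$ consists of its
unbounded members. A map $\beta:[0,\infty)\times\N\to[0,\infty)$ belongs to
$\KL$ if it is of class $\K$ in its first argument and non-increasing with limit
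zero in its second.
\end{defn}

The inverse of $\gamma\in\K$ is continuous and strictly increasing on its domain
$[0,\sup\gamma)$. In particular, $\gamma\in\K_\infty$ implies
$\gamma^{-1}\in\K_\infty$.

\section{NONLINEAR DETECTABILITY}\label{sec:detect}

We first recall the detectability notion and the Lyapunov condition
of~\cite{KM}.

\begin{defn}[Time-Discounted i-IOSS]
System~\eqref{eq:sys} is \emph{time-discounted i-IOSS} if there are
$\beta,\beta_w,\beta_v,\beta_u,\beta_y\in\KL$ with
\begin{equation}\label{eq:ioss}
  \Delta_x(t)\le\max\Big\{\beta(\Delta_x(0),t),\
  \max_{1\le\tau\le t}\ \max_n\ \beta_n(\Delta_n(t-\tau),\tau)\Big\}
\end{equation}
for every pair of solutions and every $t\in\N$. For $t=0$, only the first term
is present.
\end{defn}

\begin{defn}[i-IOSS Lyapunov Function]
A map $V:\mathbb{X}\times\mathbb{X}\to\mathbb{R}$ is an \emph{i-IOSS Lyapunov
function} with comparison functions $\alpha_1,\alpha_2,\alpha_3,\rho_n\in\K$ if
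\begin{equation}\label{eq:sandwich}
  \alpha_1(|\bar x,\bar\chi|)\le V(\bar x,\bar\chi)
  \le\alpha_2(|\bar x,\bar\chi|)
\end{equation}
and
\begin{equation}\label{eq:decrease}
\begin{split}
  V\big(f(\bar x,\bar u,\bar w),f(\bar\chi,\bar\upsilon,\bar\omega)\big)
  \le{}& V(\bar x,\bar\chi)-\alpha_3(V(\bar x,\bar\chi))
  +\rho_w(|\bar w,\bar\omega|)+\rho_v(|\bar v,\bar\nu|)\\
  &+\rho_u(|\bar u,\bar\upsilon|)
  +\rho_y\big(|h(\bar x,\bar u,\bar v),h(\bar\chi,\bar\upsilon,\bar\nu)|\big)
\end{split}
\end{equation}
hold for all values of the barred variables in their respective spaces.
\end{defn}

In~\cite{KM}, $V$ is also required to be continuous, which is not needed below.

\begin{thm}[i-IOSS Lyapunov Condition]\label{thm:main}
If system~\eqref{eq:sys} has an i-IOSS Lyapunov function with
$\alpha_1,\alpha_3\in\K_\infty$, then it is time-discounted i-IOSS. Explicitly,
with
\begin{equation}\label{eq:aux}
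  \alpha:=\tfrac15\alpha_3,\qquad
  \mu:=\min\{\alpha_1,\alpha\circ\alpha_1\},\qquad
  \phi_n:=\alpha^{-1}\circ\rho_n+4\rho_n,
\end{equation}
estimate~\eqref{eq:ioss} holds for
\begin{equation}\label{eq:gains}
  \beta(r,t):=\mu^{-1}\Big(\frac{\alpha_2(r)}{t+1}\Big),\qquad
  \beta_n(r,\tau):=\mu^{-1}\Big(\frac{\phi_n(r)}{\max\{\tau,1\}}\Big).
\end{equation}
\end{thm}

\begin{proof}
The functions~\eqref{eq:gains} are in $\KL$ because
$\mu^{-1},\alpha_2,\phi_n\in\K$. Given two solutions, put
$V_k:=V(x(k),\chi(k))\ge0$ and $d_k:=\max_n\rho_n(\Delta_n(k))$.
Then~\eqref{eq:decrease} gives
\begin{equation}\label{eq:scalar}
  V_{k+1}\le V_k-5\alpha(V_k)+4d_k .
\end{equation}
Fix $t\in\N$. Let $s\in\{0,\dots,t\}$ be minimal such that $d_k\le\alpha(V_k)$
whenever $s\le k<t$ (the value $s=t$ qualifies), and set $\tau:=t-s+1$.
By~\eqref{eq:scalar},
\begin{equation}\label{eq:descent}
  V_{k+1}\le V_k-\alpha(V_k)\qquad\text{for } s\le k<t.
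\end{equation}
In particular, $V_k\ge V_t$ for these $k$. Summing~\eqref{eq:descent} and
using~\eqref{eq:sandwich} therefore yields
\begin{equation}\label{eq:key}
  V_s\ \ge\ V_t+(t-s)\,\alpha(V_t)\ \ge\ \tau\,\mu(\Delta_x(t)).
\end{equation}
If $s\ge1$, minimality gives $\alpha(V_{s-1})<d_{s-1}$, so
$V_s\le\alpha^{-1}(d_{s-1})+4d_{s-1}$ by~\eqref{eq:scalar}. In this case
$s-1=t-\tau$ with $1\le\tau\le t$. Hence
\begin{equation}\label{eq:start}
  V_s\le
  \begin{cases}
    \alpha_2(\Delta_x(0)) & \text{if } s=0,\\
    \max_n\phi_n(\Delta_n(t-\tau)) & \text{if } s\ge1.
  \end{cases}
\end{equation}
Combining~\eqref{eq:key} with~\eqref{eq:start}, dividing by $\tau$, and applying
$\mu^{-1}$ gives~\eqref{eq:ioss}.
\end{proof}

\begin{rem}
Written out in full, the argument of~\cite{AR,KM} has four parts:
\begin{enumerate}
\item[(i)] define
$\kappa(r):=\frac12r+\frac12\max_{0\le r'\le r}\{r'-\alpha_3(r')\}$ and verify
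that $\kappa\in\K$ and that $r-\frac12\alpha_3(r)\le\kappa(r)<r$ for $r>0$;
\item[(ii)] convert~\eqref{eq:decrease} into a max-recursion by a case
distinction;
\item[(iii)] solve this recursion by induction, distributing $\kappa$ over the
maxima;
\item[(iv)] show by a limit argument that the iterates $\kappa^t$ form a
$\KL$-function.
\end{enumerate}
The above proof keeps only the case distinction of~(ii). The
sum~\eqref{eq:key} replaces (i), (iii), and~(iv), and time enters the bounds
through a division.
\end{rem}

\begin{rem}
The functions~\eqref{eq:gains} are chosen for simplicity and may decay more
slowly than those built from $\kappa^t$. The latter rate, which is not part of
the statement of~\cite[Theorem~1]{KM}, remains available. If $s$ is defined by
the threshold $d_k\le\alpha_3(V_k)/8$, then~\eqref{eq:descent} becomes
$V_{k+1}\le V_k-\frac12\alpha_3(V_k)\le\kappa(V_k)$, and so
$V_t\le\kappa^{t-s}(V_s)$.
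\end{rem}

The wording of~\cite[Theorem~1]{KM} asks only for $\alpha_1,\alpha_3\in\K$,
whereas the bounds in its proof contain $\alpha_1^{-1}$ and
$\alpha_3^{-1}(8\rho_n(\cdot))$ and thus presuppose that these inverses are
defined where they are evaluated. The next result shows that our argument also
covers bounded functions under a proviso of this kind, and that the proviso
cannot be omitted. It is not needed for Theorem~\ref{thm:main}.

\begin{prop}[Bounded Comparison Functions]\label{prop:bounded}
\leavevmode
\begin{enumerate}
\item[(a)] System~\eqref{eq:sys} is time-discounted i-IOSS if it has an i-IOSS
Lyapunov function such that, for all $r\ge0$ and all $n$,
\begin{equation}\label{eq:range}
  5\rho_n(r)<\sup\alpha_3
  \qquad\text{and}\qquad
  \max\{\alpha_2(r),\phi_n(r)\}<\sup\alpha_1 .
\end{equation}
\item[(b)] There is a system that is not time-discounted i-IOSS but has two
continuous i-IOSS Lyapunov functions, one for which $\alpha_3$ is the only
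bounded comparison function and one for which $\alpha_1$ is.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By the first condition in~\eqref{eq:range}, formula~\eqref{eq:aux} defines
$\phi_n\in\K$, so \eqref{eq:scalar}--\eqref{eq:start} hold unchanged. Let
$\psi_m(r):=r+m\alpha(r)$, which is in $\K_\infty$. The value $\psi_m^{-1}(r)$
is at most $r$ and is non-increasing in $m$. It tends to zero because
$\psi_m(\varepsilon)\to\infty$ for each $\varepsilon>0$. The first inequality
in~\eqref{eq:key} reads $V_t\le\psi_{t-s}^{-1}(V_s)$. Together
with~\eqref{eq:sandwich} and~\eqref{eq:start}, it gives~\eqref{eq:ioss} for the
$\KL$-functions
\[
  \beta(\cdot,t):=\alpha_1^{-1}\circ\psi_t^{-1}\circ\alpha_2,\qquad
  \beta_n(\cdot,\tau):=\alpha_1^{-1}\circ\psi_{\max\{\tau-1,0\}}^{-1}\circ\phi_n,
\]
which are well defined by the second condition in~\eqref{eq:range}.

(b) Take $\mathbb{X}=\{j^2:j\in\N\}$ and $\mathbb{Y}=\N$ with the usual
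distance, $\mathbb{U}=\mathbb{W}=\mathbb{V}=\{0\}$, $f(x,u,w)=x$, and
$h(x,u,v)=\sqrt{x}$. Put $\theta(r):=r/(1+r)$. Let
$\alpha_2=\rho_n=\mathrm{id}$, let $(\alpha_1,\alpha_3)$ be either
$(\mathrm{id},\theta)$ or $(\theta,\mathrm{id})$, and let
$V(\bar x,\bar\chi):=\alpha_1(|\bar x-\bar\chi|)$. In both
cases~\eqref{eq:sandwich} holds, and~\eqref{eq:decrease} reduces to
\[
  \theta(|\bar x-\bar\chi|)\le|\sqrt{\bar x}-\sqrt{\bar\chi}|.
\]
This is true because the right side is at least one for $\bar x\ne\bar\chi$.
The constant solutions $x\equiv(j+1)^2$ and $\chi\equiv j^2$ have
$\Delta_x\equiv2j+1$ and $\Delta_y\equiv1$. Letting $t\to\infty$
in~\eqref{eq:ioss} would give $2j+1\le\beta_y(1,1)$ for every $j$, which is
impossible.
\end{proof}

\section{SUM-BASED i-IOSS FORMULATION}\label{sec:sum}

The second formulation in~\cite{KM} has sums in place of maxima and requires the
bounding functions to be summable. It is derived there from a separate
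summability result for the iterates of $\kappa$, \cite[Proposition~4]{KM}. Here
it follows directly from~\eqref{eq:descent} and~\eqref{eq:start}, because
between the times $s$ and $t$ the Lyapunov function stays in the bounded
interval $[0,V_s]$.

\begin{defn}[Summability]
A function $\beta\in\KL$ is \emph{summable} if
$r\mapsto\sum_{\tau=0}^\infty\beta(r,\tau)$ is bounded above by a $\K$-function.
\end{defn}

\begin{thm}\label{thm:sum}
Let system~\eqref{eq:sys} have an i-IOSS Lyapunov function for which $\alpha_3$
is unbounded or, more generally, the first condition in~\eqref{eq:range} holds.
Suppose that $\alpha_3(r)\ge Kr$ on $[0,\bar r]$ for some $K\in(0,1)$ and
$\bar r>0$. Then there are summable $\beta^\Sigma,\beta_n^\Sigma\in\KL$ such
that
\begin{equation}\label{eq:sum}
  \alpha_1(\Delta_x(t))\le\beta^\Sigma(\Delta_x(0),t)
  +\sum_{\tau=1}^t\sum_n\beta_n^\Sigma(\Delta_n(t-\tau),\tau)
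\end{equation}
for every pair of solutions and every $t\in\N$.
\end{thm}

\begin{proof}
Define
\[
  q(R):=1-\frac{K\bar r}{5(\bar r+R)},\qquad b(R,m):=R\,q(R)^m .
\]
Since $q$ is continuous and increasing with values in $(0,1)$, we have
$b\in\KL$. Moreover,
\[
  \sigma(R):=\sum_{m=0}^\infty b(R,m)=\frac{5R(\bar r+R)}{K\bar r}
\]
is a $\K$-function. For $0\le r\le R$, monotonicity of $\alpha_3$ gives
$\alpha(r)\ge\frac K5\min\{r,\bar r\}\ge(1-q(R))\,r$. Taking $R=V_s$
turns~\eqref{eq:descent} into $V_{k+1}\le q(V_s)V_k$, so that
\[
  \alpha_1(\Delta_x(t))\le V_t\le b(V_s,t-s).
\]
By~\eqref{eq:start}, the last expression is at most one of the terms on the
right of~\eqref{eq:sum}, provided that
\[
  \beta^\Sigma(r,t):=b(\alpha_2(r),t),\qquad
  \beta_n^\Sigma(r,\tau):=b(\phi_n(r),\max\{\tau-1,0\}).
\]
These $\KL$-functions sum to the $\K$-functions $\sigma\circ\alpha_2$ and
$\phi_n+\sigma\circ\phi_n$, respectively.
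\end{proof}

\begin{rem}
The range assumption cannot be omitted here either. In the example of
Proposition~\ref{prop:bounded}(b) with
$(\alpha_1,\alpha_3)=(\mathrm{id},\theta)$, we have $\alpha_3(r)\ge r/2$ on
$[0,1]$. Yet~\eqref{eq:sum} with summable functions would imply
$2j+1\le\sum_{\tau=1}^\infty\beta_y^\Sigma(1,\tau)<\infty$ for every $j$.
\end{rem}

\section{CONCLUSIONS}

For unbounded $\alpha_1$ and $\alpha_3$, and more generally under the range
conditions~\eqref{eq:range}, time-discounted i-IOSS follows from the Lyapunov
inequality by one summation that starts after the last step with a dominant
signal difference. If $\alpha_3$ also has a linear lower bound near the origin,
the same step yields the sum-based estimate. The need for a range condition does
not affect the results of~\cite{KM} on observers, which do not use the Lyapunov
theorem, or on linear systems, where $\alpha_1$ and $\alpha_3$ are linear.

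\begin{thebibliography}{10}

\bibitem{KM}
S.~Kn\"ufer and M.~A. M\"uller, ``Time-discounted incremental
input/output-to-state stability,'' in \emph{Proc. 59th IEEE Conf. Decision and
Control}, 2020. arXiv:2004.14836.

\bibitem{SW}
E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of
nonlinear systems,'' \emph{Systems \& Control Letters}, vol.~29, 1997.

\bibitem{AR}
D.~A. Allan and J.~B. Rawlings, ``A Lyapunov-like function for full information
estimation,'' in \emph{Proc. American Control Conference}, 2019.

\bibitem{RMD}
J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control:
Theory, Computation, and Design}, 2nd~ed. Nob Hill Publishing, 2017.

\bibitem{ART}
D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and
incremental input/output-to-state stability,'' \emph{SIAM J. Control Optim.},
vol.~59, 2021. Also TWCCC Technical Report 2020-01.

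\bibitem{MKZ}
S.~Muntwiler, J.~K\"ohler, and M.~N. Zeilinger, ``Nonlinear functional
estimation: Functional detectability and full information estimation,''
arXiv:2312.13859.

\bibitem{JW}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear
systems,'' \emph{Automatica}, vol.~37, 2001.

\bibitem{GK}
L.~Gr\"une and C.~M. Kellett, ``ISS-Lyapunov functions for discontinuous
discrete-time systems,'' \emph{IEEE Trans. Automatic Control}, vol.~59, no.~11,
pp.~3098--3103, 2014.

\bibitem{PR}
R.~Pemantle and J.~S. Rosenthal, ``Moment conditions for a sequence with
negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process.
Appl.}, vol.~82, 1999.

\bibitem{BT}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for
linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.

\end{thebibliography}

\end{document}
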